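\documentclass{amsart}
\usepackage{amsmath}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\mon}{\mathrm{mon}}
\newcommand{\tr}{\mathrm{tr}}

\begin{document}
\title[The price of decomposability]{The price of decomposability for rank-weighted poverty indices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Sen, Shorrocks and Kakwani indices of a population cannot be computed from those of its subgroups. We let each subgroup report its size, its number of poor, and $d$ further numbers which depend continuously, but otherwise arbitrarily, on the incomes of its poor. All errors are taken in the worst case over populations and stratifications. For these indices, and for a general class with nondecreasing and nonconstant rank weights, the least possible gap of decomposability is of order $d^{-2}$. If no gap is tolerated, the index has to be replaced by one that is exactly computable from such reports. The nearest one lies at a distance of order $d^{-3/2}$, and of order $d^{-1}$ if it must satisfy the transfer axiom among the poor. Under the monotonicity axiom, the distance depends on the Kakwani parameter $k$. It is of order $d^{-3/2}$ for $k<2$, which covers the Sen index, and of order $d^{-1-1/k}$, up to logarithmic factors, for $k\geq 2$. The lower bounds assume neither additivity nor regularity of the replacing index.
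\end{abstract}

\maketitle

\section{Introduction}

\noindent This paper deals with the reconstruction of a poverty index from figures produced separately by the subgroups of a population. Let a population $\E$ of size $n$ be split into subgroups $\E_1,\dots,\E_K$ of sizes $n_1,\dots,n_K$. An index $J$ is decomposable if
\begin{equation}
gd_n=J(\E)-\frac1n\sum_{i=1}^K n_iJ(\E_i) \label{gap}
\end{equation}
always vanishes. The rank-weighted indices of Sen, Shorrocks and Kakwani lack this property. Haidara and Lo \cite{hl} proposed to keep them nevertheless, and to estimate the \emph{gap of decomposability} (\ref{gap}). They studied its asymptotic law for the General Poverty Index (GPI) and found it very small in surveys from Senegal and Mauritania.\bigskip

\noindent Behind this proposal lies a choice. An agency which wants its regions to work independently may keep its index and tolerate a gap, or it may adopt a nearby index which aggregates exactly. In neither case need a region be confined to one number. We allow it $d$ numbers, which may be any continuous functions of the incomes of its poor, in addition to its size and its number of poor. We then determine the best worst-case accuracy of each option. For the Kakwani index of order $k>0$, where $k=1$ gives the Sen index, the orders are as follows.

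\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|}
\hline
Option & Least error \\ \hline
Keep the index and tolerate a gap & $d^{-2}$ \\ \hline
Exact aggregation, no axiom & $d^{-3/2}$ \\ \hline
Exact aggregation and monotonicity, $k<2$ & $d^{-3/2}$ \\ \hline
Exact aggregation and monotonicity, $k\geq2$ & $d^{-1-1/k}$, up to logarithms \\ \hline
Exact aggregation and transfer axiom & $d^{-1}$ \\ \hline
\end{tabular}
\end{center}

\noindent Tolerating a gap is thus better, by a power of $d$, than every exactly aggregative substitute. For the same accuracy, a substitute which respects the transfer axiom needs the square of the number of figures, up to a constant.\bigskip

\noindent The classical theory concerns exact aggregation from one or two prescribed statistics. Following Bourguignon \cite{bourguignon}, Shorrocks \cite{sh84} characterized the inequality indices which can be computed from the sizes, means and indices of the subgroups. Foster and Shorrocks \cite{fs} proved that continuous subgroup consistent poverty indices are increasing transforms of decomposable ones. Theorem \ref{theo3} below is a counterpart of these results for $d$ arbitrary statistics, under continuity in the distribution. Bounds on the Gini index from given kinds of summaries go back to Gastwirth \cite{gastwirth} and Zagier \cite{zagier}. Here we optimize over all continuous summaries.\bigskip

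\noindent Two of the exponents have known sources. The rate $d^{-2}$ is that of free-knot interpolation of convex functions (see \cite{rote}), and the Borsuk--Ulam theorem is the usual tool against continuous encodings \cite{dhm,wagstaff}. The rate $d^{-3/2}$ is that of the \emph{linear} approximation of the functions $(x-t)^+$, known from the widths of Sobolev classes \cite{gluskin,kashin}. Gopalan et al. \cite{gorss} obtained it, up to logarithms, for linear statistics predicting convex losses, and \cite{gmrsw} treats randomized two-party protocols for $\mathbb{E}|X-Y|$. To our knowledge, the lower bound for arbitrary aggregative indices and the three rows involving an axiom are new. The passage from arbitrary indices to linear ones is analogous to the reduction of streaming algorithms to linear sketches in \cite{lnw}. The monotone case is the most delicate one, because the Kakwani weights vanish at the poverty line and leave no room there for the oscillating errors of the usual linear approximations.\bigskip

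\noindent Here is the plan. Section \ref{sec2} recalls the indices, and Section \ref{sec3} describes the reporting scheme. The theorems are stated in Section \ref{sec4} and specialized in Section \ref{sec5}. Section \ref{sec6} contains the proofs and Section \ref{sec7} some closing comments. A combinatorial lemma is proved in the appendix, Section \ref{sec8}.

\section{A short review of poverty measures}\label{sec2}

\noindent Fix a poverty line $Z>0$. A person with income $y\in[0,Z]$ is poor and has the \emph{shortfall} $x=(Z-y)/Z\in[0,1]$. The incomes of the non-poor play no role. A population is therefore described by its size $n\geq1$, its number $Q$ of poor, and the unordered list $x_1,\dots,x_Q$ of their shortfalls. We write $H=Q/n$ for the headcount ratio and $F$ for the empirical distribution function of the $x_j$.\bigskip

\noindent The non-weighted indices have the form $n^{-1}\sum_jf(x_j)=H\int f\,dF$ and are decomposable. The choice $f(x)=x^\alpha$ gives the Foster--Greer--Thorbecke family \cite{fgt}. The weighted indices that we consider are
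\begin{equation}
J=J_H(F)=\int_0^1w_H(s)F^{-1}(s)\,ds=\int_0^1\int_{F(t)}^1w_H(s)\,ds\,dt, \label{gpi}
\end{equation}
with $J=0$ when $Q=0$. This is the exact GPI of \cite{hl}, with deprivation equal to the shortfall and with the poor ranked by increasing shortfall. The indices of Sen \cite{sen}, Shorrocks \cite{sh95} and Kakwani \cite{kakwani} correspond respectively to
\begin{equation*}
w_H(s)=2Hs,\qquad w_H(s)=2H(1-H+Hs),\qquad w_H(s)=(k+1)Hs^k\quad(k>0).
\end{equation*}

\noindent By an \emph{index} we mean any real function $P$ of populations. We use two axioms going back to Sen, both in their weak form, with $n$ and $Q$ fixed.

\begin{itemize}
\item \emph{Monotonicity}: $P$ does not increase when one shortfall decreases.
\item \emph{Transfer}: $P$ does not increase when two shortfalls $x<x'$ are replaced by $x+\delta$ and $x'-\delta$, where $0<\delta\leq(x'-x)/2$.
\end{itemize}

\section{Decomposability through reports}\label{sec3}

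\noindent A \emph{$d$-report} is a map $T$ from populations to $\R^d$ which, for each fixed $n$ and $Q$, is continuous in $(x_1,\dots,x_Q)\in[0,1]^Q$. Some such restriction is necessary, since one discontinuous real number can encode a whole population. No link between different sizes is required.\bigskip

\noindent Each subgroup sends the message $\overline T=(n,Q,T)$, and the centre applies an arbitrary function $\Psi$ to the messages. The \emph{least gap of decomposability} is
\begin{equation}
g_d(J)=\inf_{T,\Psi}\ \sup\left|J(\E_1\cup\dots\cup\E_K)-\Psi\big(\overline T(\E_1),\dots,\overline T(\E_K)\big)\right|, \label{least}
\end{equation}
where the supremum runs over all $K\geq2$ and all disjoint subgroups. We write $g_{d,n}(J)$ when the supremum is restricted to unions of size $n$. The gap (\ref{gap}) corresponds to $d=1$ and $T=J$, with a weighted mean for $\Psi$.\bigskip

\noindent An index $P$ is \emph{$d$-aggregative} if, for some $d$-report $T$ and some $\Psi$, one always has
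\begin{equation*}
P(\E_1\cup\dots\cup\E_K)=\Psi\big(\overline T(\E_1),\dots,\overline T(\E_K)\big).
\end{equation*}
The figure published by the centre then does not depend on how the population was divided. We put
\begin{equation*}
e_d(J)=\inf\Big\{\sup_{\E}|J(\E)-P(\E)|\ :\ P\text{ is $d$-aggregative}\Big\}.
\end{equation*}
The numbers $e_d^{\mon}(J)$ and $e_d^{\tr}(J)$ are defined in the same way, with $P$ also required to satisfy the monotonicity axiom and the transfer axiom respectively. The index $P$ need not be continuous or invariant under replication.

\section{Our results}\label{sec4}

\noindent We use the following hypotheses on the weights in (\ref{gpi}).

\begin{itemize}
\item[(HW1)] For each $H\in(0,1]$, the function $w_H$ is continuous, nonnegative and nondecreasing on $[0,1]$, and $W=\sup_Hw_H(1)<\infty$.
\item[(HW2)] The function $w_1$ is not constant.
\item[(HW3)] There are $k>0$ and $c_0>0$ such that $w_H(s)\geq c_0w_H(1)s^k$ for all $H$ and $s$.
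\end{itemize}

\noindent Under (HW1) and (HW2), we fix $p\in(0,1/2)$ such that
\begin{equation*}
\kappa=w_1(1-p)-w_1(p)>0.
\end{equation*}
The letters $c$ and $C$ denote positive constants which depend only on the weights and may change from line to line. The sign $\asymp$ denotes equality up to such constants.

\begin{theorem}\label{theo1}
Assume (HW1) and (HW2), and let $d\geq1$.
\begin{itemize}
\item[(i)] We have $g_d(J)\asymp d^{-2}$. More precisely, for all $n\geq2$,
\begin{equation*}
\frac{p\kappa}{4(d+1)^2}-\frac{2W}{n}\leq g_{d,n}(J)\leq g_d(J)\leq\frac{W}{2d^2}.
\end{equation*}
\item[(ii)] We have $e_d(J)\asymp d^{-3/2}$.
\item[(iii)] We have $e_d^{\tr}(J)\asymp d^{-1}$, and this order is attained by an index satisfying both axioms.
\end{itemize}
\end{theorem}

\begin{theorem}\label{theo2}
\leavevmode
\begin{itemize}
\item[(i)] Assume (HW1), (HW2), and (HW3) with some $k<2$. Then $e_d^{\mon}(J)\asymp d^{-3/2}$.
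\item[(ii)] Let $J$ be the Kakwani index of order $k\geq2$. Then, for $d\geq2$,
\begin{equation*}
c\,(d\log d)^{-1-1/k}\leq e_d^{\mon}(J)\leq C(\log d)^{22}\,d^{-1-1/k}.
\end{equation*}
\end{itemize}
\end{theorem}

\noindent The substitutes that we construct are all functions of $H$ and of $d$ decomposable indices. Among continuous indices there is no other possibility.

\begin{theorem}\label{theo3}
Let $P$ vanish when $Q=0$ and be equal to $P(H,F)$ otherwise, where $P(H,F)$ is jointly continuous in $H\in(0,1]$ and in the distribution $F$ on $[0,1]$, for weak convergence. Then $P$ is $d$-aggregative if and only if
\begin{equation*}
P(H,F)=\varphi\Big(H,\int f_1\,dF,\dots,\int f_d\,dF\Big)
\end{equation*}
for some continuous functions $f_1,\dots,f_d$ on $[0,1]$ and some function $\varphi$.
\end{theorem}

\begin{remark}
The lower bounds for $g_d$, $e_d$, $e_d^{\mon}$ and $e_d^{\tr}$ use only splittings into two subgroups, and they use the accuracy of the approximation only along populations whose size tends to infinity. They therefore also hold for the usual finite-sample formulas of Sen and Kakwani, which differ from (\ref{gpi}) by $O(1/n)$.
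\end{remark}

\section{Examples and applications}\label{sec5}

\subsection{Sen case}
Here $W=2$, the choice $p=1/4$ gives $\kappa=1$, and (HW3) holds with $k=c_0=1$. Hence
\begin{equation}
\frac1{16(d+1)^2}\leq g_d\leq\frac1{d^2},\qquad e_d\asymp e_d^{\mon}\asymp d^{-3/2},\qquad e_d^{\tr}\asymp d^{-1}. \label{sen}
\end{equation}
Monotonicity costs at most a constant factor, whereas the transfer axiom costs a factor of order $\sqrt d$.

\subsection{Shorrocks case}
We have $W=2$, $w_1(s)=2s$ and $w_H(s)\geq w_H(1)s$. So (\ref{sen}) holds unchanged.

\subsection{Kakwani case}
Here $W=k+1$, and (HW3) holds with $c_0=1$. The influence of $k$ is raised as a question at the end of \cite{hl}. In the present setting, $k$ has no effect on the three exponents of Theorem \ref{theo1}, while
\begin{equation*}
\lim_{d\to\infty}\frac{-\log e_d^{\mon}}{\log d}=\min\Big(\frac32,\ 1+\frac1k\Big).
\end{equation*}
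Monotonicity changes the exponent exactly when $k>2$. As $k\to\infty$, this exponent tends to that of the transfer axiom.

\subsection{Application to surveys}
Let $J_n$ be the index of a sample of size $n$. By Theorem \ref{theo1}(i),
\begin{equation*}
\sqrt n\,g_{d_n,n}(J)\to0\quad\text{if and only if}\quad d_n/n^{1/4}\to\infty.
\end{equation*}
In that case the reconstructed index is $J_n+o(n^{-1/2})$, uniformly over samples and stratifications. Every limit law for $J_n$ at the rate $\sqrt n$ then carries over to it, however numerous or dissimilar the subgroups are.

The report which achieves this is explicit. It lists about $d/2$ poverty lines chosen by the subgroup, with the mean poverty gap at each of them. For the Sen index, $d=29$ guarantees an error below $1.2\times10^{-3}$ for every population and every stratification. For comparison, the gap (\ref{gap}) found in \cite{hl} for the ten regions of Senegal is $1.25\times10^{-3}$.

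\section{Proofs}\label{sec6}

\subsection{Notation and preliminary facts}

We use the same letter for a probability measure on $[0,1]$ and for its distribution function. For a signed measure $\sigma$, we denote by $\sigma^+$ and $\sigma^-$ its positive and negative parts, and by $\|\sigma\|$ the sum of their masses. Put
\begin{equation*}
L_F(t)=\int(x-t)^+\,dF(x)=\int_t^1(1-F(x))\,dx.
\end{equation*}
Given $H$, $F$ and $G$, let $\omega(t)=\int_0^1w_H\big((1-s)F(t)+sG(t)\big)\,ds$. By (HW1), $\omega(t)=\rho([0,t])$ for a positive measure $\rho$ of mass $w_H(1)$. From (\ref{gpi}),
\begin{equation}
J_H(G)-J_H(F)=-\int_0^1\omega\,(G-F)\,dt=\int(L_G-L_F)\,d\rho. \label{diff}
\end{equation}
In particular $|J_H(G)-J_H(F)|\leq W\int|G-F|\,dt$, and
\begin{equation}
0\leq L_G-L_F\leq\eta\quad\Longrightarrow\quad0\leq J_H(G)-J_H(F)\leq W\eta. \label{order}
\end{equation}

\noindent In the lower bounds everybody is poor. We identify such a population with the counting measure of its shortfalls. For a nonzero finite measure $\alpha$, we write $J(\alpha)=J_1(\alpha/\|\alpha\|)$. This is continuous in total variation.\bigskip

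\noindent Given an integer $M$, a \emph{grid} measure is one carried by $\{0,1/M,\dots,1\}$. We identify the grid measures of total mass zero with $\R^M$ through the basis
\begin{equation*}
\mathbf e_j=\delta_{(j-1)/M}-\delta_{j/M},\qquad1\leq j\leq M.
\end{equation*}
For grid distributions $F$ and $G$, the coordinates of $G-F$ are then $G_j-F_j$, where $F_j$ is the value of $F$ on $[(j-1)/M,j/M)$. The norms $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|_\infty$ refer to coordinates, and $\|\sigma\|\leq2\|\sigma\|_1$. We also put $\tau_j=\mathbf e_{j+1}-\mathbf e_j$, which is the effect of a transfer bringing the shortfalls $(j\pm1)/M$ to $j/M$.

For grid distributions $F$, $G$ and a grid point $t$, let
\begin{equation*}
\psi(t)=J\big(pG+(1-p)\delta_t\big)-J\big(pF+(1-p)\delta_t\big).
\end{equation*}
Moving $t$ from $(j-1)/M$ to $j/M$ changes the two distribution functions on one interval only, so that
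\begin{equation*}
\psi\Big(\frac jM\Big)-\psi\Big(\frac{j-1}M\Big)=\frac1M\int_{pF_j}^{pG_j}\big(w_1(s+1-p)-w_1(s)\big)\,ds.
\end{equation*}
The integrand is at least $\kappa$. Therefore
\begin{equation}
\max_t|\psi(t)|\geq\frac{p\kappa}{2M}\,\|G-F\|_\infty. \label{probe}
\end{equation}

\noindent Finally, let $F^{[n]}$ be the population of $n$ poor persons with shortfalls
\begin{equation*}
n\int_{(j-1)/n}^{j/n}F^{-1}(s)\,ds,\qquad 1\leq j\leq n.
\end{equation*}
These depend continuously on $F$, and their empirical distribution function is within $1/n$ of $F$ in $L^1$. If $F$ has at most $N$ support points, then $F^{-1}$ is constant inside all but at most $N$ of the $n$ intervals, so that $\|F^{[n]}-nF\|\leq2N$.

\begin{lemma}\label{lem1}
Let $T$ be a $d$-report, and let $S$ be a $(d+1)$-dimensional space of finitely supported measures of total mass zero. For each $n$, there is $\sigma_n\in S$ with $\|\sigma_n\|=2$ such that $a_n=(\sigma_n^-)^{[n]}$ and $b_n=(\sigma_n^+)^{[n]}$ have the same report. Along a subsequence, $(b_n-a_n)/n$ converges in total variation to a nonzero element of $S$.
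\end{lemma}

\begin{proof}
The map $\sigma\mapsto T((\sigma^+)^{[n]})$ is continuous from the $d$-sphere $\{\sigma\in S:\|\sigma\|=2\}$ to $\R^d$, and $(-\sigma)^+=\sigma^-$. The Borsuk--Ulam theorem gives $\sigma_n$. The elements of $S$ are carried by one finite set, so $\|(b_n-a_n)/n-\sigma_n\|\to0$. The sphere is compact, which gives the last assertion.
\end{proof}

\noindent The next lemma replaces an arbitrary aggregative index by $d$ linear conditions, while keeping track of the axioms.

\begin{lemma}\label{lem2}
Let $P$ be $d$-aggregative, with $|P-J|\leq\varepsilon$. For each $M$, there are a convex cone $\mathcal K\subset\R^M$ and a subspace $V\subset\mathcal K$ of codimension at most $d$ in $\R^M$ such that, for grid distributions,
\begin{equation}
G-F\in\mathcal K\quad\Longrightarrow\quad J(G)\leq J(F)+2\varepsilon. \label{cone}
\end{equation}
If $P$ is monotone, $\mathcal K$ contains all the $\mathbf e_j$. If $P$ satisfies the transfer axiom, $\mathcal K$ contains all the $\tau_j$.
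\end{lemma}

\begin{proof}
For populations $a$ and $b$ of the same size, not necessarily on the grid, write $a\to b$ if $P(b+y)\leq P(a+y)$ for every population $y$. If $a\to b$ and $a'\to b'$, then $a+a'\to b+b'$. Hence the measures $\lambda(b-a)$, with $a\to b$ and $\lambda>0$ rational, form a set which is closed under addition. Its closure $\mathcal K'$ among the finitely supported measures, in total variation, is a convex cone.

Let $a\to b$ with $\sigma=b-a\neq0$. Write $a=\sigma^-+\gamma$ and $b=\sigma^++\gamma$, where $\gamma=a\wedge b$. The same individuals $\gamma$ can take part in $m$ successive replacements of $a$ by $b$. Thus
\begin{equation*}
P(m\sigma^++\gamma+y)\leq P(m\sigma^-+\gamma+y)
\end{equation*}
for all $m$ and $y$, and the same inequality holds for $J$ up to $2\varepsilon$. Given $\lambda>0$ and a finitely supported measure $\nu\geq0$, choose $y=y_m$ with $y_m/m\to\nu/\lambda$. Since $\gamma/m\to0$, we obtain
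\begin{equation*}
J(\tau^++\nu)\leq J(\tau^-+\nu)+2\varepsilon
\end{equation*}
for $\tau=\lambda\sigma$, and by continuity for every nonzero $\tau\in\mathcal K'$. Take for $\tau$ and $\nu$ the difference $G-F$ and the minimum $F\wedge G$ of the two measures. This gives (\ref{cone}) with $\mathcal K=\mathcal K'\cap\R^M$.

Let $V=\mathcal K\cap(-\mathcal K)$. Two populations with the same message satisfy both $a\to b$ and $b\to a$. By Lemma \ref{lem1}, $V$ meets every $(d+1)$-dimensional subspace of $\R^M$ nontrivially, so its codimension is at most $d$. The last two assertions follow from the definition of $a\to b$.
\end{proof}

\noindent We need two more lemmas, which are proved after the theorems.

\begin{lemma}\label{lem3}
Let $0<\eta\leq1/2$ and $(5/4)^M>\eta^{-2d}$. Every subspace of $\R^M$ of codimension at most $d$ contains a vector $v$ such that, for some index $t$,
\begin{equation*}
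v_t=-1,\qquad|v_j|\leq1\ \text{ for }j<t,\qquad|v_j|\leq\eta\ \text{ for }j>t.
\end{equation*}
\end{lemma}

\begin{lemma}\label{lem4}
Let $k>1$. There is $C=C(k)$ such that, for every large integer $\ell$ and $D=4^\ell$, some space $\mathcal S$ of step functions on $[0,1]$, of dimension at most $CD$, has the following property. Let $F$ and $G$ be distribution functions on $[0,1]$, let $u\geq0$ be integrable, and suppose that $v=G-F-u$ is orthogonal to $\mathcal S$. Then, with $R=(F+G)/2$,
\begin{equation*}
\sup_t\Big|\int_t^1v\Big|\leq\frac C\ell\int_0^1R^ku+C\varepsilon_k,\qquad
\varepsilon_k=\begin{cases}D^{-3/2}&\text{if }k<2,\\ \ell^{22}D^{-1-1/k}&\text{if }k\geq2.\end{cases}
\end{equation*}
\end{lemma}

\subsection{Proof of Theorem \ref{theo1}}

We begin with a remark on interpolation. The linear interpolant of $L_F$ at knots $0=t_0\leq\dots\leq t_m=1$ is convex, has slopes in $[-1,0]$ and vanishes at $1$. So it equals $L_{\widetilde F}$ for a distribution $\widetilde F$ on $[0,1]$. Between two knots at distance $\alpha$, if the slope $F-1$ of $L_F$ varies by at most $\beta$, then
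\begin{equation}
0\leq L_{\widetilde F}-L_F\leq\alpha\beta/4. \label{chord}
\end{equation}

\noindent\emph{Upper bound in (i).} Let $m=\lceil d/2\rceil$. A subgroup with distribution $F$ uses the knots
\begin{equation*}
t_j=\min\{t\in[0,1]:t+F(t)\geq2j/m\},\qquad0\leq j\leq m,
\end{equation*}
and reports the $2m-1\leq d$ numbers $t_1,\dots,t_{m-1}$ and $L_F(t_0),\dots,L_F(t_{m-1})$. A subgroup without poor reports zeros. Moving each shortfall by at most $\eta$ moves each knot by at most $\eta$, so the report is continuous.

Between consecutive knots we have $\alpha+\beta\leq2/m$, so the bound in (\ref{chord}) is at most $1/(4m^2)$. This bound is preserved when the subgroups are mixed with the weights $Q_i/Q$. The centre knows $H$ and the mixture $\widetilde F$ of the interpolated distributions. By (\ref{order}), the value $J_H(\widetilde F)-W/(8m^2)$ differs from $J$ by at most $W/(8m^2)\leq W/(2d^2)$.\bigskip

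\noindent\emph{Lower bound in (i).} Let $M=d+1$ and $n_1=\lceil pn\rceil$. Lemma \ref{lem1}, with $S=\R^M$, gives grid distributions $F$ and $G$ with $\|G-F\|=2$ such that $F^{[n_1]}$ and $G^{[n_1]}$ have the same report. Then $\|G-F\|_\infty\geq1/M$, and (\ref{probe}) gives a point $t$ with $|\psi(t)|\geq p\kappa/(2M^2)$.

Add a second subgroup of $n-n_1$ persons with shortfall $t$. The distribution functions of the two unions are within $2/n$, in $L^1$, of the mixtures which define $\psi(t)$. Their indices thus differ by at least $p\kappa/(2M^2)-4W/n$. The centre receives the same messages in both cases, so it errs by at least half of this amount in one of them.\bigskip

\noindent\emph{Upper bound in (ii).} Apply Lemma \ref{lem4} with $k=3/2$ and with the largest $\ell$ such that $C4^\ell\leq d$. Then $D\asymp d$. The finitely many $d$ for which $\ell$ is too small are covered by $P=0$. Put $P=0$ if $Q=0$, and otherwise
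\begin{equation*}
P(H,F)=\sup\{J_H(G):G-F\perp\mathcal S\}.
\end{equation*}
For $\chi\in\mathcal S$, we have $\int\chi F\,dt=\int f\,dF$, where $f(x)=\int_x^1\chi$ is continuous. Hence $P$ is a function of $n$, $Q$ and at most $d$ sums $\sum_jf(x_j)$, and so it is $d$-aggregative. By (\ref{diff}) and Lemma \ref{lem4} with $u=0$, we have $J\leq P\leq J+Cd^{-3/2}$.\bigskip

\noindent\emph{Lower bound in (ii).} Let $P$ and $\varepsilon$ be as in Lemma \ref{lem2}, with $M=2d$. The orthogonal projection $\Pi$ onto $V$ has trace at least $M/2$, so $\Pi_{jj}\geq1/2$ for some $j$. The vector $\sigma=M^{-1/2}\Pi\mathbf e_j\in V$ satisfies $\|\sigma\|_1\leq1$ and $\|\sigma\|_\infty\geq1/(2\sqrt M)$. Since $\|\sigma\|\leq2$, it is the difference $G-F$ of two grid distributions. As $\pm p\sigma\in\mathcal K$, we have $|\psi|\leq2\varepsilon$ by (\ref{cone}). Now (\ref{probe}) gives $\varepsilon\geq p\kappa/(8M^{3/2})$.\bigskip

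\noindent\emph{Upper bound in (iii).} Use the fixed knots $j/d$, and put $P=J_H(\widetilde F)$. This is a function of $H$ and of the $d$ means $L_F(j/d)$, $0\leq j<d$, so it is $d$-aggregative. By (\ref{chord}) and (\ref{order}), $0\leq P-J\leq W/(4d)$. Neither the reduction of a shortfall nor a transfer can increase $L_F$ at a knot. Hence neither increases $L_{\widetilde F}$ anywhere, and $P$ satisfies both axioms by (\ref{order}).\bigskip

\noindent\emph{Lower bound in (iii).} Let $P$ be as in Lemma \ref{lem2} and satisfy the transfer axiom. Put $\eta=\kappa/(4W)$ and $M=1+d+\lceil d/\eta^2\rceil$. The subspace
\begin{equation*}
\Big\{v\in\R^{M-1}:\sum_jv_j\tau_j\in V\Big\}
\end{equation*}
has codimension at most $d$. The orthogonal projection $\Pi$ onto it therefore has a diagonal entry $\Pi_{tt}\geq1-d/(M-1)$. Let $v$ be the $t$-th column of $\Pi$ divided by $\Pi_{tt}$. Then $v_t=1$ and $\sum_{j\neq t}v_j^2=1/\Pi_{tt}-1\leq\eta^2$. Since $\sum_j\tau_j=\mathbf e_M-\mathbf e_1$, it follows that
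\begin{equation*}
-\tau_t+\eta(\mathbf e_M-\mathbf e_1)=-\sum_jv_j\tau_j+\eta\tau_t+\sum_{j\neq t}(\eta+v_j)\tau_j\in\mathcal K.
\end{equation*}
Put $\beta=p/2$ and $q=\beta\eta$, and consider the grid distributions
\begin{equation*}
F=q\delta_0+(1-2q)\delta_{t/M}+q\delta_1,\qquad G'=F-\beta\tau_t,\qquad G=G'+q(\mathbf e_M-\mathbf e_1).
\end{equation*}
Then $G-F\in\mathcal K$. As $q+\beta\leq p$,
\begin{equation*}
J(G')-J(F)=\frac1M\Big(\int_{1-q-\beta}^{1-q}w_1-\int_q^{q+\beta}w_1\Big)\geq\frac{\beta\kappa}M,
\end{equation*}
while $|J(G)-J(G')|\leq2Wq/M=\beta\kappa/(2M)$. By (\ref{cone}), $\varepsilon\geq p\kappa/(8M)\geq c/d$. \qed

\subsection{Proof of Theorem \ref{theo2}}

\emph{Upper bounds.} Hypothesis (HW3) remains true when $k$ is increased, so we may assume $k>1$. Take $\mathcal S$ from Lemma \ref{lem4}, with $\dim\mathcal S\leq d$ and $D\asymp d$ as before. Put $P=0$ if $Q=0$, and otherwise
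\begin{equation*}
P(H,F)=\sup\{J_H(G):G-F-u\perp\mathcal S\text{ for some integrable }u\geq0\}.
\end{equation*}
This index is $d$-aggregative for the same reason as above, and $P\geq J$. If $F'\leq F$ pointwise and $(G,u)$ is admissible for $F$, then $(G,u+F-F')$ is admissible for $F'$. Hence $P$ is monotone.

Let $(G,u)$ be admissible and $v=G-F-u$. At each point, $(1-s)F+sG\geq R$ for $s$ in one half of $[0,1]$. So $\omega\geq w_H(R)/2\geq c_0w_H(1)R^k/2$. By (\ref{diff}) and Lemma \ref{lem4},
\begin{align*}
J_H(G)-J_H(F)&=-\int\omega u-\int\omega v\leq-\int\omega u+w_H(1)\sup_t\Big|\int_t^1v\Big|\\
&\leq w_H(1)\Big[\Big(\frac C\ell-\frac{c_0}2\Big)\int R^ku+C\varepsilon_k\Big].
\end{align*}
For large $\ell$ this is at most $CW\varepsilon_k$, which proves both upper bounds.\bigskip

\noindent\emph{Lower bounds.} The one in (i) follows from Theorem \ref{theo1}(ii). For (ii), note that $J(F)=\int_0^1(1-F^{k+1})\,dt$. Let $P$ be as in Lemma \ref{lem2} and monotone. With $\eta=4^{-k}/(2M)$, the condition of Lemma \ref{lem3} holds for some $M\leq Cd\log d$. Let $v\in V$ and $t$ be given by that lemma. Put $\theta=\eta^{1/k}\leq1/4$, and define grid distributions by
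\begin{equation*}
F_j=\begin{cases}0,&j<t,\\1/2,&j\geq t,\end{cases}\qquad
G_j=\begin{cases}\theta,&j<t,\\1/2-\theta,&j=t,\\1/2+\theta\eta,&j>t.\end{cases}
\end{equation*}
The coordinates of $G-F-\theta v$ are nonnegative, so $G-F\in\mathcal K$. Treating separately the terms $j=t$, $j<t$ and $j>t$, we get from (\ref{cone})
\begin{equation*}
2\varepsilon\geq\frac1M\sum_j\big(F_j^{k+1}-G_j^{k+1}\big)\geq\frac{(k+1)4^{-k}\theta}M-\theta^{k+1}-(k+1)\theta\eta=k\,\eta^{1+1/k}.
\end{equation*}
Thus $\varepsilon\geq c(d\log d)^{-1-1/k}$. \qed

\subsection{Proof of Theorem \ref{theo3}}

The condition is sufficient, since the subgroups can report the sums $\sum_jf_i(x_j)$. Conversely, let $P$ be $d$-aggregative, and extend $P(H,\cdot)$ to nonzero finite measures by normalization. Call two finite positive measures $\alpha$ and $\beta$ of equal mass \emph{exchangeable} if
\begin{equation*}
P(H,\nu+\lambda\alpha)=P(H,\nu+\lambda\beta)
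\end{equation*}
for all $H$, all $\lambda>0$ and all nonzero finite measures $\nu\geq0$. The differences $\alpha-\beta$ of exchangeable pairs form a linear space $\mathcal N$.

Let $\sigma=\alpha-\beta$ be such a difference and $\gamma=\alpha\wedge\beta$. After $m$ exchanges of $\lambda\alpha/m$ for $\lambda\beta/m$, we find
\begin{equation*}
P(H,\nu+\lambda\sigma^++\lambda\gamma/m)=P(H,\nu+\lambda\sigma^-+\lambda\gamma/m).
\end{equation*}
Letting $m\to\infty$ shows that $\sigma^+$ and $\sigma^-$ are exchangeable. This has two consequences. First, $G-F\in\mathcal N$ implies $P(H,G)=P(H,F)$, as one sees by letting $\nu$ tend to $F\wedge G$. Second, if a bounded sequence $\sigma_n\in\mathcal N$ converges weak$^*$ to $\sigma$, then along a subsequence $\sigma_n^+$ and $\sigma_n^-$ converge to an exchangeable pair, so that $\sigma\in\mathcal N$. By the Krein--\v Smulian theorem and the separability of $C[0,1]$, the space $\mathcal N$ is weak$^*$ closed. It is therefore the annihilator of a subspace $\mathcal F\subset C[0,1]$ containing the constants.

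Let $a$ and $b$ be populations of poor persons with the same message. Replacing one copy at a time gives $P(ma+y)=P(mb+y)$ for every population $y$, which may now contain non-poor persons. Choose $y=y_m$ so that the counting measure of its poor, divided by $m$, tends weakly to $\nu/\lambda$, and so that the headcount ratio of the union tends to $H$. By continuity, $a$ and $b$ are exchangeable. Lemma \ref{lem1} now shows that $\mathcal N$ contains a nonzero element of every space $S$ of the kind considered there.

If $\mathcal F$ contained $d+1$ functions which are independent modulo constants, their integrals would define an injective map on some such $S$. This is impossible. So $\mathcal F$ is spanned by the constants and $d$ functions $f_1,\dots,f_d$, and their integrals determine $P(H,\cdot)$. \qed

\subsection{Proof of Lemma \ref{lem3}}

We use a telescoping product of determinants, a device familiar from online row sampling \cite{cmp}. We may assume that the codimension $r\leq d$ is positive. Write the subspace as $\{v:\sum_jv_ja_j=0\}$, where $a_1,\dots,a_M$ span $\R^r$. Put
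\begin{equation*}
A_t=\sum_{j\leq t}a_ja_j^{\top}+\eta^2\sum_{j>t}a_ja_j^{\top},\qquad\xi_t=a_t^{\top}A_{t-1}^{-1}a_t.
\end{equation*}
Then
\begin{equation*}
\prod_{t=1}^M\big(1+(1-\eta^2)\xi_t\big)=\frac{\det A_M}{\det A_0}=\eta^{-2r}<(5/4)^M,
\end{equation*}
so $\xi_t\leq1/2$ for some $t$. Let $\lambda_j=1$ for $j<t$ and $\lambda_j=\eta^2$ for $j\geq t$, and put $b_j=\lambda_ja_j^{\top}A_{t-1}^{-1}a_t$. We have
\begin{equation*}
\sum_jb_ja_j=a_t,\qquad\sum_jb_j^2/\lambda_j=\xi_t\leq\frac12,\qquad0\leq b_t=\eta^2\xi_t\leq\frac14.
\end{equation*}
The vector $v=(b-\mathbf e_t)/(1-b_t)$ lies in the subspace and has $v_t=-1$. For $j\neq t$, it satisfies $|v_j|\leq\frac43\sqrt{\lambda_j/2}\leq\sqrt{\lambda_j}$. \qed

\subsection{Proof of Lemma \ref{lem4}}

The difficulty is that $u$ is controlled only through the weight $R^k$, which may be very small and is unknown when $\mathcal S$ is chosen. We cut $[0,1)$ into bands. Conditions inside a band control $v$ wherever $R$ does not grow too much across the band. Conditions across the bands then allow us to disregard the few others. In this proof, $C$ depends only on $k$, and $\ell$ is large.\bigskip

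\noindent\emph{Step 1. Cells, bands and columns.} If $k\geq2$, put $r=2\ell$. If $k<2$, fix an integer $r\geq20$ with $1/k-1/r>1/2$. In both cases $r\leq2\ell$, and we put $\theta=D^{-1/r}$.

For $0\leq i\leq\ell$, a \emph{cell of order $i$} is a half-open dyadic interval of length $h_i=2^{-i}/D$. For a cell $I$ with halves $I'$ and $I''$, put
\begin{equation*}
z(I)=\int_Iv,\qquad y(I)=z(I')-z(I'').
\end{equation*}
For $1\leq i\leq\ell$, let $\Lambda_i$ be the power of two such that $2^i(ri)^4\leq\Lambda_i<2^{i+1}(ri)^4$. Cut $[0,1)$ into $\Lambda_i$ equal intervals, the \emph{$i$-bands}. With $m_i=D/\Lambda_i$, we have
\begin{equation}
\Lambda_i\leq2^{i+5}\ell^8,\qquad m_i\geq D^{2/5}. \label{sizes}
\end{equation}
Each $i$-band is a union of $m_i$ cells of order $0$, and of $2^im_i\leq D/(ri)^4$ cells of order $i$. An \emph{$i$-column} consists of the $\Lambda_i$ cells of order $i$ which occupy the same position in their respective $i$-bands.\bigskip

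\noindent\emph{Step 2. The space $\mathcal S$.} We impose the following linear conditions on $v$, the last three for every $1\leq i\leq\ell$. They use Lemma \ref{lem5} of the appendix. Each one says that $v$ is orthogonal to some step functions, and $\mathcal S$ is the span of all these functions.

\begin{itemize}
\item[(C0)] $z(I)=0$ for every cell of order $0$.

\item[(C1)] In each $i$-column, the vector $(z(I))$ lies in the subspace of Lemma \ref{lem5}(b) with parameter $r$.

\item[(C2)] In each $i$-band, and for each $0\leq i'<i$, the vector $(y(I))$ indexed by the cells of order $i'$ lies in the subspace of Lemma \ref{lem5}(a). Here $b=6$, and the prime $\pi$ lies between $(m_i/i^3)^{1/2}$ and twice this number, so that $\pi^6\geq D$ by (\ref{sizes}).

\item[(C3)] For each power of two $s\geq1$ with $s^2\leq m_i/\ell^4$, let $\beta$ be the largest power of two with $s^2\beta\leq m_i/\ell^4$. In each $i$-band, take the $s$ partitions of the cells of order $i$ given by Lemma \ref{lem5}(c). In each class of each partition, $(z(I))$ lies in the subspace of Lemma \ref{lem5}(b) with parameter $1$.
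\end{itemize}

\noindent There are $D$ conditions in (C0). Fix $i$. Since $\log(2\Lambda_i)\leq Cri$, the number of conditions in (C1) is at most $D(ri)^{-4}\cdot Cr^2(ri)^2=CD/i^2$. In (C2) it is at most $\Lambda_i\cdot i\cdot4m_i/i^3=4D/i^2$. In (C3) there are at most $\ell+1$ values of $s$, each with at most $s^2\beta$ classes per band and $C\ell^2$ conditions per class, which gives at most $CD/\ell$ conditions. Summing over $i$, we get $\dim\mathcal S\leq CD$.\bigskip

\noindent\emph{Step 3. Estimates inside a band.} Put $\Delta=G-F$, so that $v=\Delta-u\leq\Delta$. On any interval, the oscillation of $\Delta$ is at most twice that of the nondecreasing function $R$. Fix an $i$-band $B$ and a cell $I\subset B$ of order $i$, and put
\begin{equation*}
U=\int_Bu=\int_B\Delta,\qquad\mu=\sup_BR-\inf_BR.
\end{equation*}
The two integrals are equal by (C0). We claim that
\begin{equation}
|z(I)|\leq\eta_i(U+ih_i\mu),\qquad\eta_i=6(i^3/m_i)^{1/2}, \label{dense}
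\end{equation}
and that
\begin{equation}
z(I)\leq C\ell^{13}\Big(aU+\frac\mu{aD^2}\Big)\qquad\text{for every }a\in[D^{-1},D^{-1/2}]. \label{sparse}
\end{equation}

The sum of $|y|$ over the cells of order $i'$ in $B$ is at most $U+h_{i'}\mu$. By (C2), each term is at most $\eta_i(U+h_{i'}\mu)$. On a half of a cell $I_0$, the value of $z$ is $(z(I_0)\pm y(I_0))/2$. Starting from (C0), we obtain
\begin{equation*}
|z(I)|\leq\sum_{i'=0}^{i-1}2^{i'-i}\eta_i(U+h_{i'}\mu)\leq\eta_i(U+ih_i\mu),
\end{equation*}
which is (\ref{dense}).

For (\ref{sparse}), suppose first that $aD\leq2^i$. Then
\begin{equation*}
z(I)\leq h_i\sup_B\Delta\leq h_i(\Lambda_iU+2\mu)\leq32\ell^8aU+\frac{2\mu}{aD^2}.
\end{equation*}
Suppose now that $aD>2^i$. Let $s$ be the largest value in (C3) with $s2^i\leq aD$. It exists because $s=1$ qualifies. By (\ref{sizes}), $2^i\sqrt{m_i}/\ell^2\geq\sqrt D/(6\ell^6)$, and $\sqrt D\geq aD$. Hence
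\begin{equation}
\frac{aD}{12\ell^6}\leq s2^i\leq aD,\qquad\frac1{s\beta}\leq\frac{2\ell^4s}{m_i}\leq64\ell^{12}a. \label{choice}
\end{equation}
In each of the $s$ partitions, (C3) bounds $z(I)$ by the sum of $z(I_1)^+$ over the \emph{other} cells $I_1$ of the class of $I$. Moreover $z(I_1)^+\leq h_i\sup_{I_1}\Delta^+$. We average over the partitions and group the cells of $B$ into blocks of $\beta$ consecutive ones. By Lemma \ref{lem5}(c), each block contributes at most $5\ell$ terms. Bounding a supremum by the mean plus the oscillation, we get
\begin{equation*}
z(I)\leq\frac{5\ell}s\sum_{\text{blocks}}h_i\sup_{\text{block}}\Delta^+\leq\frac{5\ell}s\Big(\frac1\beta\int_B\Delta^++2h_i\mu\Big).
\end{equation*}
On each cell of order $0$, the mean of $\Delta$ equals that of $u$ and is nonnegative. Thus $\int_B\Delta^+\leq U+2\mu/D$. With (\ref{choice}), this gives
\begin{equation*}
z(I)\leq C\ell^{13}a\Big(U+\frac\mu D\Big)+C\ell^7\frac\mu{aD^2}.
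\end{equation*}
Since $a/D\leq1/(aD^2)$, (\ref{sparse}) follows.\bigskip

\noindent\emph{Step 4. Discarding the bad bands.} Call an $i$-band $B$ \emph{bad} if $\inf_BR<\theta^j\leq\sup_BR$ for some $1\leq j\leq r$, and \emph{good} otherwise. As $R$ is nondecreasing, at most $r$ of the $i$-bands are bad. Let $\zeta_i$ be the maximum of $|z(I)|$ over all cells of order $i$, and let $z_B$ be the maximum of $z(I)^+$ over those contained in $B$. Every cell lies in a column, and a column has one cell in each band. So (C1) gives
\begin{equation}
\zeta_i\leq\sum_{B\text{ good}}z_B. \label{column}
\end{equation}

We now write $U_B$ and $\mu_B$ for $U$ and $\mu$, and put
\begin{equation*}
q_B=\sup_BR,\qquad\Gamma_B=\int_BR^ku,\qquad\Gamma=\int_0^1R^ku.
\end{equation*}
If $B$ is good and $q_B\geq\theta^r=1/D$, then $R\geq\theta q_B$ on $B$, so that
\begin{equation}
(\theta q_B)^kU_B\leq\Gamma_B. \label{pay}
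\end{equation}
Note also that the intervals $[q_B-\mu_B,q_B]\subset[0,1]$ have disjoint interiors. Define
\begin{equation*}
q_*=\theta^{-1}(\ell^{15}/D)^{1/k}\geq1/D.
\end{equation*}

On the good bands with $q_B\leq q_*$, we use (\ref{sparse}) with $a=1/D$. Since $\Delta\leq2R$, the sum of their $U_B$ is at most $2q_*$. The sum of their $\mu_B$ is at most $q_*$. They contribute at most $C\ell^{13}q_*/D$ to (\ref{column}).

On a good band with $q_B>q_*$, we use (\ref{sparse}) with
\begin{equation*}
a=\min\big(D^{-1}(q_B/q_*)^k,\ D^{-1/2}\big)\leq\ell^{-15}(\theta q_B)^k.
\end{equation*}
By (\ref{pay}), this gives
\begin{equation*}
z_B\leq C\ell^{-2}\Gamma_B+C\ell^{13}\mu_B\big(D^{-3/2}+D^{-1}(q_*/q_B)^k\big).
\end{equation*}
Over these bands,
\begin{equation*}
\sum\mu_B(q_*/q_B)^k\leq\int_0^\infty\min\big(1,(q_*/x)^k\big)\,dx=\frac{k}{k-1}\,q_*.
\end{equation*}
Consequently, for every family $\mathcal B$ of good $i$-bands,
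\begin{equation}
\sum_{B\in\mathcal B}z_B\leq C\ell^{-2}\Gamma+C\ell^{13}\Big(\frac{q_*}D+D^{-3/2}\sum_{B\in\mathcal B}\mu_B\Big). \label{total}
\end{equation}

\noindent\emph{Step 5. Summing over the orders.} Let $k\geq2$. Then $\theta=1/2$, $q_*\leq2\ell^8D^{-1/k}$ and $D^{-3/2}\leq D^{-1-1/k}$. Taking all good bands in (\ref{total}), we find
\begin{equation*}
\zeta_i\leq C\ell^{-2}\Gamma+C\ell^{21}D^{-1-1/k}.
\end{equation*}

Let $k<2$, so that $r$ is a constant. We apply (\ref{total}) to the good bands with $q_B\leq D^{-1/20}$. For them, $\sum\mu_B\leq D^{-1/20}$. Moreover $q_*=\ell^{15/k}D^{1/r-1/k}$, and $1/k-1/r>1/2$. Their contribution is therefore at most $C\ell^{-2}\Gamma+C\ell^{-1}D^{-3/2}$. On the other good bands we use (\ref{dense}). There, (\ref{pay}) and $r\geq20$ give $U_B\leq D^{1/5}\Gamma_B$, while
\begin{equation*}
\eta_i\leq Ci^{7/2}2^{i/2}D^{-1/2}\leq C\ell^{7/2}D^{-1/4}.
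\end{equation*}
Altogether,
\begin{equation*}
\zeta_i\leq C\ell^{-2}\Gamma+C\big(\ell^{-1}+i^{9/2}2^{-i/2}\big)D^{-3/2}.
\end{equation*}

In both cases, $\sum_{i=1}^\ell\zeta_i\leq C\Gamma/\ell+C\varepsilon_k$. Now $[0,t)$ is a union of cells of order $0$, of at most one cell of each order $1,\dots,\ell$, and of a part of a cell $I$ of order $\ell$. On that cell,
\begin{equation*}
\int_I|v|\leq h_\ell+\int_Iu=h_\ell+\int_I\Delta-z(I)\leq2h_\ell+\zeta_\ell.
\end{equation*}
Since $h_\ell=D^{-3/2}$ and $\int_0^1v=0$, we conclude that $|\int_t^1v|\leq2D^{-3/2}+2\sum_i\zeta_i$. This proves the lemma. \qed

\section{Conclusion}\label{sec7}

\noindent To publish the Sen or Shorrocks index within $\varepsilon$ for every population, from continuous subgroup reports, one needs of the order of $\varepsilon^{-1/2}$ numbers per subgroup. If the published figure must not depend on the stratification, the order becomes $\varepsilon^{-2/3}$. If it must also respect transfers among the poor, the order becomes $\varepsilon^{-1}$. This supports the proposal of \cite{hl} to keep the weighted indices and control their gap, and it does so without any similarity between the subgroups.

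We have not determined the logarithmic factor in Theorem \ref{theo2}(ii), and the power $22$ has not been optimized. The best constants are also unknown. All the results concern deterministic reports sent once and worst-case errors. Randomized or interactive schemes are not covered.

\section{Appendix}\label{sec8}

\noindent The ingredients of the next lemma are standard, and the proofs are included for completeness. Part (a) uses the polynomial construction found in DeVore \cite{devore}. Part (b) is a property of the kind used to recover nonnegative vectors \cite{dt}. Part (c) uses random hashing, as in \cite{cm}.

\begin{lemma}\label{lem5}
Let $N\geq1$ be an integer.
\begin{itemize}
\item[(a)] If $\pi$ is prime, $b\geq1$ is an integer and $N\leq\pi^b$, there is a subspace of $\R^N$ of codimension at most $\pi^2$ on which $\sum_jz_j=0$ and $\|z\|_\infty\leq(b/\pi)\|z\|_1$.

\item[(b)] For each integer $r\geq1$, there is a subspace of $\R^N$ of codimension at most $Cr^2\log^2(2N)$, with $C$ absolute, on which $\|z\|_\infty\leq\sum_{j\notin X}z_j^+$ for every set $X$ of at most $r$ indices.

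\item[(c)] Let $\ell$, $s$, $\beta$ be positive integers such that $N\leq4^\ell$ and $\beta$ divides $N$. Cut $\{1,\dots,N\}$ into blocks of $\beta$ consecutive integers. There are $s$ partitions of $\{1,\dots,N\}$, each with at most $s\beta$ classes, with the following property. For every $j$ and every block, there are at most $5\ell$ pairs formed by one of the partitions and an index $j'\neq j$ of the block which it puts in the class of $j$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Attach to the indices distinct polynomials $f_1,\dots,f_N$ of degree less than $b$ over the field with $\pi$ elements. For each pair $(x,x')$ of field elements, require that the $z_j$ with $f_j(x)=x'$ sum to zero. Summing over $x'$ gives $\sum_jz_j=0$. Now fix $j$ and add the $\pi$ equations indexed by $(x,f_j(x))$. The term $z_j$ appears $\pi$ times, and every other term appears at most $b-1$ times. Hence $\pi|z_j|\leq b\|z\|_1$.

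(b) Apply (a) with $b=\lceil\log_2(2N)\rceil$ and a prime $\pi\in[4rb,8rb]$. Then $\|z\|_\infty\leq\|z\|_1/(4r)$, and
\begin{equation*}
\|z\|_1=2\sum_jz_j^+\leq\frac12\|z\|_1+2\sum_{j\notin X}z_j^+.
\end{equation*}
So $\|z\|_1\leq4\sum_{j\notin X}z_j^+$, which gives the claim.

(c) For each partition, assign the indices independently and uniformly to $s\beta$ classes. Fix $j$ and a block, and condition on the classes of $j$. The number of pairs is then binomial with mean at most $1$. It exceeds $5\ell$ with probability at most $1/(5\ell+1)!\leq2^{-5\ell}$. There are at most $N^2\leq2^{4\ell}$ choices of $j$ and of the block, so some outcome has the required property.
\end{proof}

\end{document}
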